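# EX-POST MAXIMIN INFERENCE-TIME ALIGNMENT WITH PROXY REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximin inference-time alignment divides a sampling budget among groups in order to protect the worst-off group. Under imperfect reward models, existing guarantees concern the smallest *expected* reward. They do not control the worst response actually delivered. We ask what can be guaranteed for this realized minimum, and answer the question for every collection of proxy score distributions. A concave program determines the best worst-case value up to a factor $\sqrt2$ in the reward errors, and this factor is sharp. The rule behind the program couples the groups through one shared random number, and no rule with independent outputs comes within any constant factor. We then give an algorithm that does not know the distributions. With $B$ draws, it comes within $\widetilde O(N/B)$ of every algorithm that knows them, uses $N$ draws on average, and faces errors about $\sqrt2$ times larger. Finally, for coverages $C_i$ and errors $\varepsilon_i$, we show that the ex-post regret floor has order $(\sum_i C_i\varepsilon_i^2)^{1/3}$, whereas the known ex-ante floor is $\max_i(C_i\varepsilon_i^2)^{1/2}$.

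## 1 INTRODUCTION

Inference-time alignment draws several responses from a fixed language model and lets a reward model choose among them. Anonymous (2026) introduced a version in which $k$ groups, each with its own reward model, share a budget of $B$ draws, and the designer cares about the worst-off group.

There are two ways to evaluate such a system. The *ex-ante* value $\min_i\mathbb E[r_i^\star(\hat y_i)]$ is high when each group does well on average. The *ex-post* value $\mathbb E[\min_i r_i^\star(\hat y_i)]$ is high only when all groups do well together. If each of a thousand groups independently gets a worthless response one percent of the time, the first value can be $0.99$ while the second is nearly zero.

With exact rewards, the Greedy-BoN algorithm of Anonymous (2026) is optimal ex post. With proxy rewards, they show that it fails, and they replace it by the Batched Greedy Pessimistic (BGP) algorithm. The guarantee for BGP is ex ante only, and it does not extend (Remark 1). The ex-post problem is harder to decompose because the risk that one group should accept depends on what the other groups receive. This leads to our question: *How good can the worst delivered response be when every group's reward model may be wrong?*

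### 1.1 Our Contributions

Let $W(\varepsilon)$ be the largest ex-post value that can be guaranteed, given the proxy score distributions and root-mean-square error bounds $\varepsilon=(\varepsilon_i)_{i\in[k]}$.

1. **The value of every instance.** We define a concave program with value $G^\star(\varepsilon)$ and prove $G^\star(\varepsilon)\le W(\varepsilon)\le G^\star(\varepsilon/\sqrt2)$ for all $k$ and all distributions. Both constants are sharp (Theorem 1). Selecting independently across groups can lose an unbounded factor, already for two groups (Theorem 2).

2. **An algorithm for unknown distributions.** The Coupled Greedy Pessimistic (CGP) algorithm competes with the best distribution-aware algorithm at all smaller budgets simultaneously (Theorem 3). Its allocation rule does not use the error bounds.

3. **The ex-post regret floor.** The floor has order $(\sum_iC_i\varepsilon_i^2)^{1/3}$. It improves to $(\sum_iM_i\varepsilon_i^2)^{1/2}$ when the comparators' density ratios are bounded by $M_i$. CGP attains both without knowing the coverages, and its budget terms are optimal up to a logarithm (Theorems 4 and 5).

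### 1.2 Related Work

**Pessimism and reward hacking.** For one group, Huang et al. (2025) show that $\chi^2$-regularized sampling attains the optimal regret $(C\varepsilon^2)^{1/2}$, while tuned Best-of-N only attains the exponent $1/3$. We show that ex post, with two groups, every algorithm is limited to the exponent $1/3$. Later work studies win rates (Sriraman & Block, 2026), other regularizers (Hsu et al., 2026), and worst-case optimization over correlated proxies (Liu et al., 2026). These works evaluate one policy at a time. Our rule keeps the policies of Huang et al. as its marginals and changes their joint law. It writes each as a mixture of quantilizers (Taylor, 2016).

**Allocation of inference-time computation.** Damani et al. (2025), Zuo & Zhu (2026) and Bae (2026) allocate draws for aggregate objectives. The closest work is Anonymous (2026), from which we take the model, the ex-post regret, and the idea of serving the lowest index. We know of no earlier ex-post guarantee in that model under reward error. The distinction between ex-ante and ex-post egalitarianism is classical (Myerson, 1981).

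**Extremes under moment constraints.** Bounds on expected extremes go back to Gumbel (1954) and Hartley & David (1954); see also Aven (1985) and, for independent noise with unequal laws, Viakhirev et al. (2026). Those problems resemble our special case of constant proxy scores, where nothing is selected, and our sharpness example uses the limiting Gumbel–Hartley–David constant. We also use the threshold inequality of Lai & Robbins (1976), comonotone coupling (Dhaene et al., 2002), and sampling until a sum reaches a target (Dagum et al., 2000).

## 2 PRELIMINARIES

**Problem setup.** Group $i\in[k]$ has a base policy $\pi_i$, a proxy reward $\hat r_i$ with values in $[0,1]$, and a real-valued true reward $r_i^\star$. For $Y\sim\pi_i$ write $Z_i=\hat r_i(Y)$ and $X_i=r_i^\star(Y)$. An algorithm adaptively draws independent responses and returns one drawn response $\hat y_i$ per group. It may randomize. Like Greedy-BoN and BGP, it sees a response only through its proxy score. Its ex-post value is
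$$V^{\rm ep}:=\mathbb E\big[\min_i r_i^\star(\hat y_i)\big].$$

**Reward model error and coverage.** An instance has *errors at most* $\varepsilon\in[0,\infty)^k$ if $\mathbb E(Z_i-X_i)^2\le\varepsilon_i^2$ for all $i$. As in Anonymous (2026, Assumption 2), the designer knows such a vector. For a comparator policy $\pi_i^\star$ with density $w_i=d\pi_i^\star/d\pi_i$, the coverage is $C_i:=\mathbb E_{\pi_i}[w_i^2]$ and the uniform coverage is $M_i:=\|w_i\|_\infty$. Thus $1\le C_i\le M_i$.

**Regret notions.** Our first benchmark depends on the whole score distributions.

**Definition 1.** *Fix the laws of $Z_1,\dots,Z_k$. For $N\ge k$, let*
$$W_N(\varepsilon):=\sup_{\text{algorithms}}\ \inf_{\text{instances}}V^{\rm ep},\qquad W(\varepsilon):=\sup_N W_N(\varepsilon).$$
*The algorithms may know these laws and make at most $N$ draws in expectation. The instances have these score laws and errors at most $\varepsilon$.*

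Our second benchmark is a tuple of comparator policies, with ex-post regret
$$\mathcal R^{\rm ep}:=\min_i\mathbb E_{\pi_i^\star}[r_i^\star]-V^{\rm ep}.$$
If the comparators are the true-reward best-of-$n_i^\star$ policies of the optimal fixed allocation, this is the regret $\mathcal R_B^{\rm ep}$ of Anonymous (2026, Remark 1).

**Remark 1.** *Run BGP with any fixed grid having $\beta_{\max}\ge1$, and let its tolerance tend to zero. There is a two-group instance with exact rewards on which $\mathcal R_B^{\rm ep}\ge1/32-o(1)$ (Section D).*

**Thresholds.** Let $\phi_i(t):=\mathbb E(Z_i-t)_+$. This function is continuous and is strictly decreasing where positive. For $\beta>0$, let $\lambda_i(\beta)$ solve $\phi_i(\lambda)=\beta$. This is the normalizer of the $\chi^2$-regularized policy, and also the reservation value of Weitzman (1979). Since $-t\le\phi_i(t)\le(1-t)_+$,
$$-\beta\le\lambda_i(\beta)\le1-\beta.\tag{1}$$
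We also write $H(t):=\sum_i1/\phi_i(t)\in(0,\infty]$.

## 3 KNOWN DISTRIBUTION SETTING

We first let the designer know the score laws. Algorithm 1 gives each group an acceptance threshold, and moves all thresholds up or down together.

> **Algorithm 1** Coupled Selection
>
> 1. Input: $\beta\in(0,\infty)^k$.
> 2. Draw a single $U\sim\mathrm{Unif}(0,1)$ and set $\tau_i\leftarrow\lambda_i(U\beta_i)$ for all $i$.
> 3. For each $i$, return the first draw from $\pi_i$ whose score exceeds $\tau_i$.

For a cap $L\le1$, define the *ex-post surrogate*
$$G_L(\beta;\varepsilon):=\int_0^1\min\Big\{L,\ \min_i\lambda_i(u\beta_i)\Big\}\,du-\sum_i\frac{\varepsilon_i^2}{2\beta_i},\qquad G_L^\star(\varepsilon):=\sup_\beta G_L(\beta;\varepsilon).$$
It is concave in $(1/\beta_i)_i$ (Section A.1). The cap will account for a finite budget. It is inactive at $L=1$, where we write $G$ and $G^\star$.

**Lemma 1.** *On every instance with errors at most $\varepsilon$, Algorithm 1 has $V^{\rm ep}\ge G(\beta;\varepsilon)$. Group $i$ uses at most $1+1/\beta_i$ draws in expectation, and $\hat y_i$ has density $(\hat r_i-\lambda_i(\beta_i))_+/\beta_i$ with respect to $\pi_i$.*

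The main step of the paper is a converse for all algorithms.

**Proposition 1.** *For all score laws, all $\varepsilon$, all $N\ge k$ and all $L\le1$,*
$$W_N(\sqrt2\,\varepsilon)\le G_L^\star(\varepsilon)+N/H(L).$$

The proof builds one instance that defeats every algorithm. By duality, the reward levels above $G_L^\star(\varepsilon)$ can be divided among the groups so that each group has enough error to block its share. A group blocks level $t$ by occasionally giving a response with score $z>t$ the reflected true reward $2t-z$.

**Theorem 1** (Value of an Instance). *For every $k$, all score laws and all $\varepsilon$,*
$$G^\star(\varepsilon)\ \le\ W(\varepsilon)\ \le\ G^\star(\varepsilon/\sqrt2).$$
*The left side cannot be replaced by $G^\star(c\varepsilon)$ for any constant $c<1$, nor the right side by $G^\star(c\varepsilon)$ for any constant $c>1/\sqrt2$.*

**Remark 2.** *Definition 1 constrains true rewards only through their errors. Suppose they must also lie in $[0,1]$, and let $s=G_L^\star(\varepsilon)$. Lemma 1 is unaffected. Proposition 1 holds unchanged if $s\ge1/2$, and holds with $1/\sqrt{2s(1-s)}$ in place of $\sqrt2$ if $0<s<1/2$ (Section A.2).*

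Call an algorithm a *product rule* if the scores of its outputs are independent. Any fixed split of the budget, followed by a separate single-group method for each group, is a product rule. The next theorem shows that such rules cannot replace Algorithm 1.

**Theorem 2.** *For every $\kappa\ge1$ there are two score laws and a common error bound $\varepsilon>0$ such that $W(\kappa\varepsilon)\ge\frac12+\kappa\varepsilon$, while every product rule has $V^{\rm ep}\le\frac12$ on some instance with these laws, errors at most $\varepsilon$, and true rewards in $[0,1]$.*

## 4 UNKNOWN DISTRIBUTION SETTING

The designer now knows only $\varepsilon$ and has a hard budget $B\ge2k$, which we take to be even.

### 4.1 Allocation Across Groups: The CGP Algorithm

To optimize $G_L$, it suffices to know each $\phi_i$ to small relative error on $(-\infty,L]$. This takes about $1/\phi_i(L)$ draws from group $i$, and hence about $H(L)$ in total. Proposition 1 shows that the same quantity limits what any competitor can gain above $L$. We therefore spend draws so as to raise $L$.

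Fix $\eta\in(0,1/8]$ and set
$$l:=\log(2B^4),\qquad a:=l/\eta^2,\qquad c:=1-4\eta.$$
Given the scores $Z_{i,1},\dots,Z_{i,n}$, let $S_i(t;n):=\sum_{j\le n}(Z_{i,j}-t)_+$. The *index* $\Lambda_i(n)$ is the solution of $S_i(\,\cdot\,;n)=a$, with $\Lambda_i(0):=-\infty$. It is nondecreasing in $n$ on every sample path.

> **Algorithm 2** Coupled Greedy Pessimistic (CGP)
>
> 1. For $B/2$ rounds, draw a response for a group with the smallest index. Let $n_i$ be the final counts and set $L\leftarrow\min_i\Lambda_i(n_i)$.
> 2. Let $\widehat G_L$ be the surrogate of the empirical score laws. Choose $\hat\beta$ that maximizes $\widehat G_L(\,\cdot\,;\varepsilon/\sqrt c)$ to within $1/B$.
> 3. Draw a fresh pool of $n_i$ responses for each group $i$.
> 4. Run Algorithm 1 with parameter $c\hat\beta$, using the uniform distributions on the fresh pools as base policies.

Step 4 resamples from the pools and uses no further budget. The fresh pools prevent the choice of $\hat\beta$ from depending on the errors of the candidates.

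### 4.2 Theoretical Guarantees

**Theorem 3** (Instance-Wise Guarantee). *On every instance with errors at most $\varepsilon$, and for every $N\ge k$, Algorithm 2 satisfies*
$$V^{\rm ep}\ \ge\ W_N\Big(\frac{\sqrt2\,\varepsilon}{1-4\eta}\Big)-\frac{8\,l\,N}{\eta^2B}.$$

Against this benchmark, a term of order $N/B$ is necessary even with exact rewards (Section D). We next express the guarantee in terms of coverage.

**Theorem 4** (Regret Upper Bound). *Let the true rewards lie in $[0,1]$, with errors at most $\varepsilon$. For every tuple of comparators, Algorithm 2 with $\eta=1/8$ satisfies both*
$$\mathcal R^{\rm ep}\le3\Big(\sum_iC_i\varepsilon_i^2\Big)^{1/3}+27\sqrt{\frac{l\sum_iC_i}{B}}$$
*and*
$$\mathcal R^{\rm ep}\le3\Big(\sum_iM_i\varepsilon_i^2\Big)^{1/2}+512\,\frac{l\sum_iM_i}{B}.$$

All four terms are necessary, up to constants and the logarithm.

**Theorem 5** (Regret Lower Bound). *Let $p\in\{1,2\}$ and $K_1,\dots,K_k\ge2$. Consider instances with rewards in $[0,1]$ that consist of $k$ groups with errors at most $\varepsilon$ and one further group with exact constant reward $1/2$. Require $M_i\le K_i$ if $p=1$, and $C_i\le K_i$ if $p=2$.*

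*(i) If $0<\sum_iK_i\varepsilon_i^2\le1/8$, there are an instance and comparators for which every algorithm, at any budget, has $\mathcal R^{\rm ep}\ge\frac14(\sum_iK_i\varepsilon_i^2)^{1/(p+1)}$.*

*(ii) If $B\ge2\sum_iK_i$, there are an instance with exact rewards and comparators for which every algorithm with budget $B$ has $\mathcal R^{\rm ep}\ge\frac18\big(\sum_iK_i/(2B)\big)^{1/p}$.*

The ex-post floor thus differs from the ex-ante floor of Anonymous (2026, Theorem 3) in two ways. Errors add up, because one bad response spoils the minimum. The exponent also changes, because an occasional excellent response can raise a group's mean but cannot lift the minimum above the other groups' rewards.

## 5 CONCLUSION

We determined the ex-post maximin value of every instance up to a factor $\sqrt2$ in the reward errors, and approached it without knowledge of the distributions. The results are theoretical, and we have not tested CGP on language models. Two questions remain open. One is whether a competitor with a hard budget $N$ can be matched more closely than $\widetilde O(N/B)$. The other is to find a formula with a universal constant when true rewards must be nonnegative and the value is near zero.

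# Appendix

We generate each group's responses from an i.i.d. stream fixed in advance. Two facts then hold for every algorithm.

**(F1)** Given all scores and the algorithm's randomness, the true rewards of the outputs are independent. If $\hat y_i$ has score $z$, its true reward has the law of $X_i$ given $Z_i=z$. This holds because the conditioning determines which draws are returned.

**(F2)** If group $i$ receives $n_i$ draws and $f\ge0$, then $\mathbb Ef(\hat y_i)\le\mathbb E[n_i]\,\mathbb E_{\pi_i}f$. Indeed, $f(\hat y_i)\le\sum_j\mathbf 1\{n_i\ge j\}f(Y_{i,j})$, and $\{n_i\ge j\}$ is independent of $Y_{i,j}$. In particular, the expectations in Definition 1 are finite.

## A OMITTED ANALYSIS UNDER THE KNOWN DISTRIBUTION SETTING

### A.1 The Surrogate and Proof of Lemma 1

Write $b_i=1/\beta_i$. We have $\tau_i>t$ if and only if $U<b_i\phi_i(t)$. Hence $\mathbb P(\min_i\tau_i>t)=\min\{1,\min_ib_i\phi_i(t)\}$, and
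$$G_L(\beta;\varepsilon)=L-\int_{-\infty}^L\Big(1-\min_ib_i\phi_i(t)\Big)_+dt-\frac12\sum_ib_i\varepsilon_i^2.\tag{2}$$
This is concave in $b$. It also shows that $G_L^\star(\varepsilon)\le L$, and that $G_L^\star(\varepsilon)$ is nonincreasing in $\varepsilon$ and is nondecreasing and 1-Lipschitz in $L$.

For $s\le L$, define
$$D_{s,L}(b):=\int_s^L\min_ib_i\phi_i(t)\,dt-\frac12\sum_ib_i\varepsilon_i^2 .$$

**Lemma 2.** *Let $s\le L$ and $b\in(0,\infty)^k$, and suppose that $\phi_i(s)>0$ for all $i$. If $D_{s,L}(b)\ge0$, then $G_L^\star(\varepsilon)\ge s$. If $D_{s,L}(b)>0$, then $G_L^\star(\varepsilon)>s$.*

*Proof.* The function $D_{s,L}$ is positively homogeneous, so we may rescale $b$ to have $\min_ib_i\phi_i(s)=1$. Then (2) reads $G_L(\beta;\varepsilon)=s+D_{s,L}(b)$. □

*Proof of Lemma 1.* Let $q_i(t)=\mathbb P(Z_i>t)$, so that $\phi_i(t)=\int_t^\infty q_i$. The threshold $\tau_i$ has density $q_i(t)/\beta_i$ on $t>\lambda_i(\beta_i)$. Given $\tau_i=t$, the output has density $\mathbf 1\{\hat r_i>t\}/q_i(t)$. Thus, for $f\ge0$,
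$$\mathbb Ef(\tau_i,\hat y_i)=\frac1{\beta_i}\,\mathbb E_{y\sim\pi_i}\int_{\lambda_i(\beta_i)}^\infty\mathbf 1\{t<\hat r_i(y)\}\,f(t,y)\,dt .$$
Taking $f$ independent of $t$ gives the stated density. The expected number of draws is $\mathbb E[1/q_i(\tau_i)]\le(1-\lambda_i(\beta_i))/\beta_i$, which is at most $1+1/\beta_i$ by (1).

Taking $f(t,y)=(t-r_i^\star(y))_+$ gives
$$\mathbb E\big(\tau_i-r_i^\star(\hat y_i)\big)_+\le\frac{\mathbb E(Z_i-X_i)_+^2}{2\beta_i}\le\frac{\varepsilon_i^2}{2\beta_i}.$$
To finish, take expectations in
$$\min_ir_i^\star(\hat y_i)\ge\min_i\tau_i-\sum_i\big(\tau_i-r_i^\star(\hat y_i)\big)_+ .\qquad\square$$

### A.2 Proof of Proposition 1

Set $s:=G_L^\star(\varepsilon)\le L$. The first lemma divides the levels in $[s,L]$ among the groups.

**Lemma 3.** *There are measurable $\alpha_i:[s,L]\to[0,1]$ with $\sum_i\alpha_i=1$ and $\int_s^L\alpha_i\phi_i\le\varepsilon_i^2/2$ for every $i$.*

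*Proof.* We first note that $D_{s,L}(b)\le0$ for every $b\ge0$. If some $\phi_i(s)=0$, the integral in $D_{s,L}$ vanishes. Otherwise the claim follows from Lemma 2 for positive $b$, and then from continuity.

The set of measurable maps $\alpha$ from $[s,L]$ to the simplex is convex and weakly compact in $L^2$. Its image $\mathcal K\subset\mathbb R^k$ under $\alpha\mapsto(\int_s^L\alpha_i\phi_i)_i$ is therefore convex and compact. Suppose that $\mathcal K$ misses the closed convex set $\mathcal O=\{x:x_i\le\varepsilon_i^2/2\ \forall i\}$. Strict separation gives $b$ with $\min_{\mathcal K}b\cdot x>\sup_{\mathcal O}b\cdot x$.

The supremum is finite, so $b\ge0$ and the supremum equals $\frac12\sum_ib_i\varepsilon_i^2$. The minimum equals $\int_s^L\min_ib_i\phi_i$. Thus $D_{s,L}(b)>0$, a contradiction. □

**The hard instance.** Fix $\theta>0$. A response of group $i$ with score $z$ carries a hidden clock $T_i$, which rings with hazard rate
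$$\frac{\alpha_i(t)}{\theta(z-t)},\qquad s\le t<\min\{z,L\}.$$
If it does not ring in this interval, set $T_i=\infty$. The true reward is
$$X_i=\begin{cases}T_i-\theta(z-T_i),&T_i<\infty,\\ z,&T_i=\infty.\end{cases}$$
Formally, the response is the pair $(Z_i,T_i)$, so both rewards are deterministic functions of it. Note that $X_i\le Z_i$.

The density of a clock is at most its hazard rate, and a ring at $t$ causes the error $(1+\theta)(z-t)$. By Lemma 3,
$$\mathbb E(Z_i-X_i)^2\le\frac{(1+\theta)^2}{\theta}\,\mathbb E\int_s^L\alpha_i(t)(Z_i-t)_+\,dt\le\frac{(1+\theta)^2}{2\theta}\,\varepsilon_i^2.\tag{3}$$

**Lemma 4.** *For any scores $z_1,\dots,z_k$ with independent clocks,*
$$\mathbb E\min_iX_i\le s+\big(\min_iz_i-L\big)_+.$$

*Proof.* Let $m=\min\{L,\min_iz_i\}$ and $e=(\min_iz_i-L)_+$. We always have $\min_iX_i\le\min_iz_i=m+e$, which settles the case $m\le s$.

Suppose $m>s$. Let $T=\min_iT_i$, let $I$ be the group that rings first, and let $\bar F(t)=\mathbb P(T>t)$. Then
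$$\min_iX_i\le\min\{T,m\}-\theta(z_I-T)\mathbf 1\{T<m\}+e.$$
The first term has mean $s+\int_s^m\bar F$. On $[s,m)$, group $i$ rings first at time $t$ with density $\bar F(t)\alpha_i(t)/(\theta(z_i-t))$. Therefore
$$\mathbb E\big[\theta(z_I-T)\mathbf 1\{T<m\}\big]=\int_s^m\bar F(t)\sum_i\alpha_i(t)\,dt=\int_s^m\bar F.$$
The two integrals cancel. □

*Proof of Proposition 1.* Take $\theta=1$. By (3), the instance has errors at most $\sqrt2\,\varepsilon$. By (F1) and Lemma 4, every algorithm has $V^{\rm ep}\le s+\Delta$, where
$$\Delta:=\mathbb E\big(\min_i\hat r_i(\hat y_i)-L\big)_+ .$$
By (F2), $\Delta\le\mathbb E[n_i]\phi_i(L)$ for each $i$. If some $\phi_i(L)=0$, then $\Delta=0$. Otherwise, dividing by $\phi_i(L)$ and summing gives $\Delta H(L)\le N$. □

*Proof of Remark 2.* After a ring, $X_i\ge s-\theta(1-s)$. If $s\ge1/2$, this is nonnegative for $\theta=1$. If $0<s<1/2$, it is nonnegative for $\theta=s/(1-s)$, and the factor in (3) becomes $1/(2s(1-s))$. □

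### A.3 Proof of Theorem 1

The left inequality is Lemma 1. The right inequality is Proposition 1 at $L=1$, where $H(1)=\infty$.

For sharpness, let $Z_i\equiv1$ and $\varepsilon_i=\sigma/\sqrt k$ with $\sigma>0$. Then $\lambda_i(\beta)=1-\beta$, so for any $c>0$,
$$G^\star(c\varepsilon)=\sup_{\beta>0}\Big(1-\frac\beta2-\frac{c^2\sigma^2}{2\beta}\Big)=1-c\sigma.$$
For $k=1$, the instance $X_1\equiv1-\sigma$ gives $W(\varepsilon)\le1-\sigma$. This rules out $c<1$ on the left.

For $k\ge2$, (F1) shows that every algorithm has $V^{\rm ep}=1-\mathbb E\max_ie_i$, where the $e_i=1-X_i$ are independent and $\mathbb Ee_i^2\le\sigma^2/k$. Put
$$\rho=k^{-1/2},\qquad x_0=\sigma k^{-1/4},\qquad g(x)=\frac1{1-\rho}\sum_i\mathbb P(e_i>x).$$
For $x\ge x_0$, Chebyshev's inequality gives $\mathbb P(e_i>x)\le\rho$. Since $1-q\ge e^{-q/(1-\rho)}$ for $0\le q\le\rho$, we get $\mathbb P(\max_ie_i>x)\le1-e^{-g(x)}$ for such $x$. Also, $\int_0^\infty xg(x)\,dx\le\sigma^2/(2(1-\rho))$.

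For $y>0$, maximizing $1-e^{-g}-yg$ over $g\ge0$ shows that
$$1-e^{-g}\le yg+(1-y+y\log y)\mathbf 1\{y\le1\}.$$
Apply this with $y=x/(\sqrt2\sigma)$ and integrate, using $\int_0^1(1-y+y\log y)\,dy=1/4$:
$$\mathbb E\max_ie_i\le x_0+\frac{\sigma}{2\sqrt2(1-\rho)}+\frac{\sigma}{2\sqrt2}.$$
The right side tends to $\sigma/\sqrt2$ as $k\to\infty$. Thus $W(\varepsilon)\ge1-\sigma/\sqrt2-o(1)$, which rules out $c>1/\sqrt2$ on the right. □

## B OMITTED PROOF OF THEOREM 2

Let $m$ be large, $h=2^{-m-2}$ and $\varepsilon=5h$. In both groups, the score equals $\frac12+h2^j$ with probability $\gamma4^{-j}$ for $0\le j<m$, where $\gamma\in[3/4,1]$ is the normalizing constant.

**The optimal value.** Put $s=\frac12+\kappa\varepsilon$. Each $j$ with $2^j\ge10\kappa$ contributes at least $3h^2/16$ to $\mathbb E(Z_1-s)_+^2$. For large $m$, it follows that $s<1$ and
$$\int_s^1\phi_1=\tfrac12\mathbb E(Z_1-s)_+^2\ge25\kappa^2h^2=(\kappa\varepsilon)^2.$$
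Lemma 2 with $b=(1,1)$, together with Lemma 1, gives $W(\kappa\varepsilon)\ge s$.

**Product rules.** Let $\frac12+D_i$ be the score of $\hat y_i$, and let
$$A=\max_{i,j}\ h2^j\,\mathbb P(D_i=h2^j).$$
Summing a geometric series gives $\mathbb P(D_i>x)\le2A/x$ for $x>0$. By independence,
$$\mathbb E\min\{D_1,D_2\}\le\int_0^\infty\min\{1,4A^2/x^2\}\,dx=4A.$$

Let $(i,j)$ attain $A$. Give the responses of group $i$ with score $\frac12+h2^j$ the true reward $\frac12-4h2^j\ge0$, and leave all other rewards exact. The squared error is $25\gamma h^2\le\varepsilon^2$. The event that such a response is returned contributes $-4A$ to $V^{\rm ep}-\frac12$, and its complement contributes at most $4A$. □

## C OMITTED ANALYSIS UNDER THE UNKNOWN DISTRIBUTION SETTING

### C.1 Some Technical Lemmas

Primes denote quantities computed from the fresh pools, which come from a second set of independent streams.

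**Lemma 5.** *There is an event $\mathcal E$ of probability at least $1-1/B$ on which, for all $i$, all $n\le B/2$ and all real $t$,*
$$|S_i(t;n)-n\phi_i(t)|\le\eta\big(n\phi_i(t)+a\big),$$
*and the same holds for $S_i'$.*

*Proof.* Fix $i$, $n$ and $t\in\{0,1/B,\dots,1\}$. The summands lie in $[0,1]$ and have variance at most $\phi_i(t)$. By Bernstein's inequality (Boucheron et al., 2013), with probability at least $1-2e^{-l}$ the deviation is at most
$$\sqrt{2n\phi_i(t)l}+\frac{2l}3\le\eta n\phi_i(t)+\frac l{2\eta}+\frac{2l}3.$$
A union bound over both sets of streams has failure probability at most $2kB(B+1)e^{-l}\le1/B$.

For other $t\in[0,1]$, round up to the grid. This does not increase $\phi_i$. It changes $S_i-n\phi_i$ by at most $1$, because a difference of two nonincreasing $n$-Lipschitz functions is $n$-Lipschitz. For $t<0$ the deviation equals its value at $0$, and for $t>1$ it vanishes. Finally, $l/(2\eta)+2l/3+1\le l/\eta=\eta a$. □

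The function $H$ increases continuously and strictly from $0$ to $\infty$ on the interval where it is finite. Let $L_B<1$ be the deterministic level with $H(L_B)=B/(6a)$. Write $\hat\phi_i=S_i(\,\cdot\,;n_i)/n_i$ and $\hat\phi_i'=S_i'(\,\cdot\,;n_i)/n_i$.

**Lemma 6.** *In Algorithm 2 we always have $-a\le L\le1$. On $\mathcal E$, we have $L\ge L_B$, and*
$$\hat\phi_i\ge c\,\phi_i\quad\text{and}\quad\hat\phi_i'\ge c\,\hat\phi_i\qquad\text{on }(-\infty,L].$$

*Proof.* Every group is drawn at least once, so (1) applied to the empirical laws gives $-a\le L\le1$.

When group $i$ was last drawn, its index was the smallest. Indices never decrease, so $\Lambda_i(n_i-1)\le L\le\Lambda_i(n_i)$. The last draw adds at most $1-L\le1+a$ to the sum at level $L$. Hence
$$a\le S_i(L;n_i)\le2a+1.$$

Now work on $\mathcal E$ and fix $t\le L$. Abbreviate $S=S_i(t;n_i)$, $S'=S_i'(t;n_i)$ and $\mu=n_i\phi_i(t)$. Since $S\ge a$, Lemma 5 gives $|S-\mu|\le\eta(\mu+S)$. Each of $S$ and $\mu$ is therefore at least $1-2\eta$ times the other. In particular $S\ge c\mu$, and
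$$S'\ge(1-\eta)\mu-\eta a\ge\big((1-\eta)(1-2\eta)-\eta\big)S\ge cS.$$

At $t=L$ we obtain $n_i\phi_i(L)\le\frac43(2a+1)\le3a$. Summing over groups gives $B/2\le3aH(L)$, that is, $L\ge L_B$. □

**Proposition 2.** *On every instance with errors at most $\varepsilon$, Algorithm 2 has*
$$V^{\rm ep}\ge G_{L_B}^\star(\varepsilon/c)-2a/B.$$

*Proof.* Let $Q=\widehat G_L'(c\hat\beta;\varepsilon)$. Condition on all draws and apply Lemma 1 to the fresh pools. The conditional value is at least $\widehat G_L'(c\hat\beta;\hat\varepsilon)$, where $\hat\varepsilon_i^2$ is the mean squared error in fresh pool $i$. Given steps 1 and 2, the quantities $L$, $\hat\beta$ and $n_i$ are fixed, and $\hat\varepsilon_i^2$ has mean at most $\varepsilon_i^2$. The surrogate is affine and decreasing in each $\hat\varepsilon_i^2$, so $V^{\rm ep}\ge\mathbb EQ$.

Formula (2) gives a comparison between any two families of score laws, with functions $\psi_i$ and $\phi_i$. If $\psi_i\ge c\phi_i$ on $(-\infty,L]$ for all $i$, then
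$$G_L^\psi(c\beta;\varepsilon)\ge G_L^\phi(\beta;\varepsilon/\sqrt c)\qquad\text{for all }\beta,\varepsilon.\tag{4}$$

On $\mathcal E$, Lemma 6 lets us apply (4) twice:
$$Q\ge\widehat G_L(\hat\beta;\varepsilon/\sqrt c)\ge\widehat G_L^\star(\varepsilon/\sqrt c)-\frac1B\ge G_L^\star(\varepsilon/c)-\frac1B\ge G_{L_B}^\star(\varepsilon/c)-\frac1B.$$

Off $\mathcal E$, apply (4) with both families equal to the fresh laws, which gives $Q\ge\widehat G_L'(\hat\beta;\varepsilon/\sqrt c)$. By (1), changing the score laws changes a surrogate by at most $1$. Passing to the first pools and then to the true laws gives
$$Q\ge G_L^\star(\varepsilon/\sqrt c)-2-\frac1B\ge G_{L_B}^\star(\varepsilon/c)-(a+3)-\frac1B,$$
where the last step uses $L_B-L\le1+a$. Thus $\mathbb EQ\ge G_{L_B}^\star(\varepsilon/c)-(a+4)/B$, and $a\ge4$. □

### C.2 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Proposition 1 at level $L_B$ gives
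$$G_{L_B}^\star(\varepsilon/c)\ge W_N(\sqrt2\,\varepsilon/c)-6aN/B.$$
Combine this with Proposition 2 and $N\ge1$. □

*Proof of Theorem 4.* Here $c=1/2$ and $a=64l$. Let $(p,K_i)$ be $(2,C_i)$ or $(1,M_i)$, with all $K_i$ finite. Put
$$\Sigma=\sum_iK_i\varepsilon_i^2,\qquad v=\min_i\mathbb E_{\pi_i^\star}[r_i^\star]-\sqrt\Sigma.$$
By Cauchy–Schwarz, $\mathbb E_{\pi_i^\star}[\hat r_i]\ge v$ for every $i$. Hence $v-t\le\mathbb E_{\pi_i^\star}(\hat r_i-t)_+$. The right side is at most $M_i\phi_i(t)$. For $t\ge0$ it is also at most $\sqrt{C_i\phi_i(t)}$, by Cauchy–Schwarz and $(\hat r_i-t)_+\le1$. In both cases,
$$K_i\phi_i(t)\ge(v-t)^p\qquad\text{for }0\le t\le v.\tag{5}$$

Define
$$d=\Big(\frac{6a\sum_iK_i}B\Big)^{1/p},\qquad h=\big(2(p+1)\Sigma\big)^{1/(p+1)},\qquad s=v-d-h.$$
We claim that $V^{\rm ep}\ge s-2a/B$. This is immediate if $s<0$, since true rewards are nonnegative. If $s\ge0$, then (5) gives $H(v-d)\le B/(6a)$, so $v-d\le L_B$. It also gives $\phi_i(s)>0$ for all $i$, and
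$$\int_s^{v-d}\min_iK_i\phi_i(t)\,dt\ge\frac{h^{p+1}}{p+1}=\frac12\sum_iK_i(2\varepsilon_i)^2.$$
By Lemma 2, $G_{L_B}^\star(2\varepsilon)\ge G_{v-d}^\star(2\varepsilon)\ge s$. Proposition 2 now proves the claim.

It follows that $\mathcal R^{\rm ep}\le\sqrt\Sigma+h+d+2a/B$. The regret is at most $1$, so we may assume $\Sigma\le1$ and $d\le1$. Then $\sqrt\Sigma+h\le3\Sigma^{1/(p+1)}$ and $2a/B\le d^p/3\le d/3$. The stated constants follow from $\frac43\sqrt{384}<27$ and $\frac43\cdot384=512$. □

## D OMITTED LOWER BOUNDS

*Proof of Theorem 5.* Fix $u\in(0,1/8]$ and $f_i\in[0,1/2]$, and put $q_i=(4u)^p/K_i\le2u$. Each group $i\le k$ has three responses:

| Response | Base probability | Proxy reward | True reward | Comparator probability |
|---|---|---|---|---|
| ordinary | $1-q_i$ | $1/2-u$ | $1/2-u$ | $1-2u$ |
| good | $q_i(1-f_i)$ | $1$ | $1$ | $2u$ |
| bad | $q_if_i$ | $1$ | $0$ | $0$ |

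Each of these comparators has value $\frac12+2u^2$. Including the constant group, the benchmark is therefore $\frac12$.

The comparator's density is at most $1$ on the ordinary response and at most $4u/q_i=K_i(4u)^{1-p}$ on the good one. For $p=1$ this gives $M_i\le K_i$. For $p=2$ it gives $C_i\le1+K_i/2\le K_i$.

(i) Choose $4u=(\sum_iK_i\varepsilon_i^2)^{1/(p+1)}$ and $f_i=\varepsilon_i^2/q_i$. Then group $i$ has squared error $\varepsilon_i^2$, and $\sum_if_i=4u\le1/2$. Condition as in (F1). If some output is ordinary, the minimum is at most $\frac12-u$. Otherwise its conditional mean is
$$\frac12\prod_i(1-f_i)\le\frac12e^{-4u}\le\frac12-u.$$
Hence $\mathcal R^{\rm ep}\ge u$.

(ii) Choose $f_i=0$ and $(4u)^p=\sum_iK_i/(2B)$, so that $u\le1/8$. Let $P$ be the probability that all $k$ outputs are good. By (F2), $P\le\mathbb E[n_i]q_i$ for each $i$. Thus $P\le B/\sum_iq_i^{-1}=1/2$, and $\mathcal R^{\rm ep}=u(1-P)\ge u/2$. □

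**The term $N/B$ in Theorem 3.** Let $B\ge N\ge2k$, and give every group exact Bernoulli rewards with mean $q=k/(4B)$. With probability $N/(8B)$, a competitor samples every group until it succeeds, and otherwise it draws once per group. It uses at most $N/2+k\le N$ draws in expectation, so $W_N(0)\ge N/(8B)$.

An algorithm with $B$ draws needs $k$ successes to obtain a positive minimum, so $V^{\rm ep}\le\binom Bkq^k\le(e/4)^k$. For any fixed ratio $N/B$ and large $k$, the gap is at least $N/(16B)$.

**Proof of Remark 1.** We use the notation of Anonymous (2026, Section 4). Group 1 has Bernoulli$(3/4)$ rewards, group 2 has constant reward $1/2$, and both error bounds are zero. Thus $V^\star=1/2$.

In BGP, a grid point $\beta$ is admissible exactly when $n\ge y(1+1/\beta)$, where $y\to\infty$ as the tolerance vanishes. Eventually, then, only $\beta_{\max}$ is admissible at the initial count $n_0$, and $n_0\to\infty$.

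The index of group 2 is always $1/2$. The index of group 1 is at least its empirical mean $\bar r$, which tends to $3/4$ in probability. With probability tending to one, group 1 therefore receives no further draws and uses $\beta_{\max}$. It then returns reward zero with probability $(1-\bar r)(1-\bar r/\beta_{\max})\ge(1-\bar r)^2$, and this lower bound tends to $1/16$. Each such outcome lowers the minimum from $1/2$ to $0$, so $\mathcal R_B^{\rm ep}\ge1/32-o(1)$. □
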